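\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bC}{\mathrel{\mathbf{C}}}
\newcommand{\DC}{\mathrel{\mathbf{DC}}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\wid}{\mathrm{wd}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tower}{\textsc{Tower}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\Large\bf An integral standard model and a tower lower bound for the Region Connection Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how simple a model of the Region Connection Calculus (RCC) can be. Li, Li and Ying proved that the contact relation algebra of an RCC model is not integral if some region has no non-trivial hole. We show that their hypothesis cannot be dropped, even for standard models. Every RCC model embeds in the regular closed algebra of a connected compact Hausdorff space whose homeomorphism group is transitive on the nonempty proper regular closed sets. The contact relation algebra of such a space is integral.

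Pairs of regions behave in the opposite way. In the first-order language with contact and the Boolean operations, three-variable formulas of quantifier depth at most $12n+38$ separate the pairs of regions of \emph{every} RCC model into at least a tower of $n$ twos many classes. Three variables are necessary. Finally, the full first-order theory of every RCC model is \Tower-hard, and the least RCC model attains this bound.
\end{abstract}

\section{Introduction}

Qualitative spatial reasoning describes a scene by the relations that hold between its regions. The Region Connection Calculus (RCC) of Randell, Cui and Cohn \cite{RCC} derives all such relations from one primitive, contact. Applications use a small selection of them, such as RCC8 or RCC11, together with a composition table. Bennett, Isli and Cohn \cite{BIC} suggested that a sufficiently fine selection might make the table exact. This leads to the question of how many distinctions the RCC axioms force a model to make.

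The usual tool for this question is the \emph{contact relation algebra} (CRA), the algebra of binary relations generated by contact. D\"untsch, Schmidt and Winter \cite{DSW} found an algebra with 25 atoms inside the CRA of every RCC model. Their algebra is \emph{integral}: its identity is an atom, so it tells no region from any other. Mormann \cite{Mor1,Mor2} showed that holes and separable parts give further relations. Li, Li and Ying \cite{LLY} proved that the CRA is infinite for the least RCC model $\mathfrak B_\omega$ and for the Euclidean spaces. They also proved that it is not integral whenever some region is \emph{solid}, that is, has no non-trivial hole \cite[Proposition 3.3]{LLY}. We study how much of this behaviour is common to all models.

For single regions, none of it need survive. Theorem~\ref{thm:main1} embeds any RCC model in the standard model of a connected compact Hausdorff space in which each region is carried to each other region by a homeomorphism of the whole space. In particular, the CRA of a standard model can be integral.

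The closest earlier examples are countable. D\"untsch and Winter \cite{DW} built a countable RCC model in which every region has infinitely many holes. D\"untsch and Li \cite{DL} showed that the homogeneous countable contact algebra has a finite CRA, but that algebra violates the connectedness axiom of RCC. A countable RCC model with a single orbit of regions can be read off from the work of Irwin and Solecki \cite{IS}, by taking the clopen sets of their projective Fra\"iss\'e limit of finite paths. A standard model, however, must contain \emph{all} regular closed sets, and completing a countable model adds regions that its automorphisms do not reach. Our construction achieves completeness and transitivity together. It adapts the extension of Higman, Neumann and Neumann \cite{HNN} and a closing-off argument familiar from iterated forcing \cite{ST}. The point specific to RCC is that connectedness survives amalgamation over one region.

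For pairs of regions, no model is simple. Put $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$. Theorem~\ref{thm:main2} gives $\tow(n)$ formulas, with three variables and quantifier depth at most $12n+38$, that define pairwise disjoint nonempty binary relations in every RCC model. Only the linear function $12n+38$ can be improved, and the model of Theorem~\ref{thm:main1} shows that two variables do not suffice. The formulas use the Boolean operations as well as contact, so this is a bound on definable relations and not on the CRA itself.

The same coding shows that every consistent first-order theory extending RCC is \Tower-hard, and hence not elementarily decidable (Theorem~\ref{thm:main3}). The earlier lower bounds known to us concern particular spaces or the unextended theory. For example, plane polygonal mereotopology is undecidable \cite{Dor}, and the mereotopologies of the line studied by Nenov and Pratt-Hartmann \cite{NP} are decidable but not elementary. Our bound assumes no dimension, no completeness and no supply of connected regions. It is attained by $\mathfrak B_\omega$ (Theorem~\ref{thm:upper}). The use of nested blocks goes back to Stockmeyer \cite{Sto}, and the passage from an interpretation to a bound for all extensions follows Compton and Henson \cite{CH}.

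Section 2 fixes notation. Section 3 constructs the integral standard model. Section 4 proves the tower bound for pairs of regions, and Section 5 derives the complexity results. The last section lists the questions that remain.

\section{Contact algebras}

\subsection{Models of the RCC axioms}

We write $+$, $\cdot$, ${}'$, $-$ and $\triangle$ for join, meet, complement, difference and symmetric difference in a Boolean algebra. A \emph{contact algebra} is a Boolean algebra $A$ with a symmetric relation $\bC$ such that nothing is in contact with $0$, every nonzero element is in contact with itself, and $a\bC(b+c)$ iff $a\bC b$ or $a\bC c$. The complement of $\bC$ is $\DC$, and $a\ll b$ means $a\DC b'$. The \emph{regions} are the elements of $U=A\setminus\{0,1\}$. On regions, $\ll$ is the relation $\mathbf{NTPP}$ of any RCC model.

\begin{defi}[\cite{Stell}]\rm
An \emph{RCC model} is a contact algebra with more than two elements such that
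\begin{itemize}
\item[(Con)] $a\bC a'$ for every $a\in U$;
\item[(Ext)] for every $a\ne1$ there is $b\ne0$ with $a\DC b$.
\end{itemize}
It is \emph{strong} if $a\ll b$ implies $a\ll c\ll b$ for some $c$.
\end{defi}

The regular closed sets of a connected regular space $X$ with more than one point form the \emph{standard} model $\RC(X)$, in which contact is nonempty intersection. We use the following case of de Vries duality \cite{dV,Bez}. \emph{A strong RCC model whose Boolean algebra is complete is isomorphic to $\RC(X)$ for a connected compact Hausdorff space $X$, and each of its automorphisms is induced by a homeomorphism of $X$.}

The CRA of a model is the least set of binary relations on $U$ that contains contact and the identity and is closed under the Boolean operations, converse and composition. We write $\cL$ for the first-order language with equality, $\bC$, $0$, $1$ and the Boolean operations. Its variables range over $A$.

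\subsection{Frames}

A \emph{frame} is a Stone space $S$ with a closed, reflexive and symmetric relation $E$, whose members are called \emph{edges}. Its clopen sets form a contact algebra, in which two sets are in contact when an edge joins them. Every contact algebra arises in this way \cite{DV}: join two ultrafilters when each member of one is in contact with each member of the other. A frame is \emph{connected} if some edge leaves each nonempty proper clopen set. This is the axiom (Con).

A \emph{cover} $\pi:(S^*,E^*)\to(S,E)$ is a continuous map that sends $E^*$ onto $E$ and sends each nonempty clopen set to a set with nonempty interior. Covers are surjective and are closed under composition.

\begin{lemma}\label{lem:cover}
Let $\pi:S^*\to S$ be a cover.

{\rm(1)} The map $\pi^{-1}$ is an embedding of contact algebras that preserves all existing suprema.

{\rm(2)} If $S$ is connected and any two points of a fibre are joined by an edge, then $S^*$ is connected.
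\end{lemma}
\begin{proof}
(1) Contact is preserved and reflected because edges map onto edges. Let $a=\sup a_i$, so that $a\setminus\bigcup a_i$ has empty interior. A clopen subset of $\pi^{-1}a$ that misses every $\pi^{-1}a_i$ maps into this set, and is therefore empty.

(2) Let $O\subseteq S^*$ be a clopen set that no edge leaves. It is a union of fibres, so $\pi O$ and $\pi(O')$ are complementary closed sets. No edge joins them, since edges lift. Hence one of them is empty.
\end{proof}

\section{A standard model with an integral CRA}

Fix an infinite cardinal $\kappa$. A \emph{system} is a connected frame $S$, with at least two points and a dense subset of size at most $\kappa$, together with a group $G$ of size at most $2^\kappa$ acting on it by automorphisms. Such a frame has at most $2^\kappa$ clopen sets. An \emph{extension} of $(S,G)$ is a system $(S^*,G^*)$ with $G\le G^*$, together with a $G$-equivariant cover $S^*\to S$. We identify clopen sets with their preimages.

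We shall use the Hewitt--Marczewski--Pondiczery theorem \cite[2.3.15]{Eng}: a product of at most $2^\kappa$ spaces of density at most $\kappa$ has density at most $\kappa$.

\subsection{Three extensions}

The first extension supplies suprema, and the second supplies interpolants.

\begin{lemma}\label{lem:complete}
Every system has an extension whose Boolean algebra is complete.
\end{lemma}
\begin{proof}
Let $S^*$ be the Stone space of the completion of the algebra of $S$, with its natural map $\pi$ onto $S$. Join two points when their images are joined. Every nonempty clopen subset of $S^*$ contains the preimage of a nonempty clopen subset of $S$. Hence $\pi$ is a cover, and choosing one preimage for each point of a dense set gives a dense set. Automorphisms extend uniquely to the completion, so $G$ acts on $S^*$. Lemma~\ref{lem:cover}(2) gives connectedness.
\end{proof}

\begin{lemma}\label{lem:interp}
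Every system $(S,G)$ has an extension with the following property. For all clopen $a,b\subseteq S$ with $a\DC b$ there is a clopen $c\subseteq S^*$ with $a\ll c$ and $c\DC b$, and $c\neq0$ unless $b=1$.
\end{lemma}
\begin{proof}
Let $I$ be the set of these pairs $(a,b)$, where $a=0$ is allowed. Say that $\epsilon\in2^I$ \emph{fits} $s\in S$ if $\epsilon(a,b)=1$ whenever $s\in a$, and $\epsilon(a,b)=0$ whenever $s\in b$. Let $S^*$ be the closed subspace of $S\times2^I$ consisting of the $(s,\epsilon)$ such that $\epsilon$ fits $s$. Join $(s,\epsilon)$ to $(t,\delta)$ if $s\,E\,t$ and both $\epsilon$ and $\delta$ fit both $s$ and $t$.

No edge of $S$ meets both members of a pair in $I$, so every edge lifts. The projection is open, because the image of a basic clopen set is a Boolean combination of clopen sets. It is thus a cover, and $S^*$ is connected by Lemma~\ref{lem:cover}(2). Overwriting the prescribed coordinates maps $S\times2^I$ continuously onto $S^*$, which gives the density bound. The group $G$ permutes $I$ and so acts on $S^*$. The set $c=\{(s,\epsilon):\epsilon(a,b)=1\}$ is as required.
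\end{proof}

The third extension makes any two regions alike. It rests on the following fact.

\begin{lemma}\label{lem:product}
Let $Z$ and $S$ be connected frames, and let $f:Z\to\{0,1\}$ and $g:S\to\{0,1\}$ be continuous and not constant. Then
\[P=\{(z,s)\in Z\times S:f(z)=g(s)\},\]
with edges defined coordinatewise, is connected.
\end{lemma}
\begin{proof}
Let $O\subseteq P$ be a clopen set that no edge leaves. Call an edge $(s_0,s_1)$ of $S$ \emph{mixed} if $g(s_i)=i$, and define mixed edges $(z_0,z_1)$ of $Z$ in the same way. Both frames have mixed edges, by connectedness. Each mixed edge gives a continuous edge-preserving map into $P$, namely
\[z\mapsto(z,s_{f(z)})\qquad\text{or}\qquad s\mapsto(z_{g(s)},s).\]
The domain of each map is connected, so its image lies inside $O$ or is disjoint from $O$. Each image of the first kind meets each image of the second kind, at $(z_0,s_0)$. After replacing $O$ by its complement if necessary, we may therefore assume that all these images miss $O$.

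Suppose $(z,s)\in O$. Then $V=\{t:(z,t)\in O\}$ is a nonempty clopen set on which $g$ is constant. Some edge goes from a point $t\in V$ to a point $t^*\notin V$. If $g(t)=g(t^*)$, the edge from $(z,t)$ to $(z,t^*)$ leaves $O$. If $g(t)\ne g(t^*)$, then $(z,t)$ lies in an image of the first kind. Both are impossible, so $O$ is empty.
\end{proof}

\begin{lemma}\label{lem:hnn}
Every system $(S,G)$ has an extension $(S^*,G^*)$ in which all nonempty proper clopen subsets of $S$ lie in one $G^*$-orbit.
\end{lemma}
\begin{proof}
Let $G^*$ be the free product of $G$ with the free group on letters $\tau_{a,b}$, one for each pair of nonempty proper clopen sets. Let $S^*$ be the closed subspace of $S^{G^*}$ consisting of the functions $\xi$ such that
\[\xi(gh)=g\,\xi(h)\qquad\text{and}\qquad
\xi(\tau_{a,b}h)\in b\iff\xi(h)\in a\]
for all $g\in G$, $h\in G^*$ and all $a,b$. Edges are defined coordinatewise. The group $G^*$ acts by $(k\xi)(h)=\xi(hk)$. The map $\pi(\xi)=\xi(1)$ is $G$-equivariant, and $\tau_{a,b}$ carries $\pi^{-1}a$ onto $\pi^{-1}b$. We must check that $\pi$ is a cover and that $S^*$ is connected and has density at most $\kappa$.

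Take the cosets $Gh$ as vertices, and put an arc from $Gh$ to $G\tau_{a,b}h$ for each $h$ and each letter. This graph is the Bass--Serre tree of $G^*$ \cite{Serre}. Root it at $G$ and choose coset representatives, with $1$ representing $G$. A point of $S^*$ is determined by its values $\xi_v$ at the representatives. These values are subject to one constraint for each non-root vertex $w$, of the form
\[\xi_v\in a_w\iff\xi_w\in b_w,\]
where $v$ is the parent of $w$ and $a_w,b_w$ are nonempty proper clopen sets. Two points of $S^*$ are joined iff their values are joined at every vertex.

For every nonempty proper clopen $b$, the relation $E$ meets each of $b\times b$, $b\times b'$, $b'\times b$ and $b'\times b'$. Hence a pair of joined solutions on any subtree extends, one vertex at a time, to a pair of joined solutions on the whole tree.

For a finite subtree $\Gamma$ containing the root, let $S_\Gamma$ be the frame of solutions on $\Gamma$. We have just seen that $S^*\to S_\Gamma$ sends edges onto edges, and that each coordinate of $S_\Gamma$ takes all values. Adding a leaf to $\Gamma$ is therefore the operation of Lemma~\ref{lem:product}. By induction, $S_\Gamma$ is connected. The projection $P\to Z$ in that lemma is open, so $S_\Gamma\to S$ is open. Every clopen subset of $S^*$ is the preimage of a clopen subset of some $S_\Gamma$. It follows that $S^*$ is connected and that $\pi$ is a cover.

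Finally, $S^*$ is a continuous image of $S\times\prod_w(b_w\times b_w')$. The first factor gives the value at the root, and at each later vertex we select whichever of the two offered points meets the constraint. There are at most $2^\kappa$ vertices, so the density bound holds.
\end{proof}

\subsection{The model}

\begin{thm}\label{thm:main1}
Every RCC model $A$ embeds in $\RC(X)$ for a connected compact Hausdorff space $X$ whose homeomorphism group is transitive on the nonempty proper regular closed sets. The CRA of $\RC(X)$ is integral.
\end{thm}
\begin{proof}
Take an infinite $\kappa\ge|A|$ and put $\lambda=\kappa^+$. We define frames $S_\alpha$ and groups $G_\alpha$ for $\alpha\le\lambda$. Start with the frame of $A$ and the trivial group. At a successor stage apply Lemmas~\ref{lem:complete}, \ref{lem:interp} and \ref{lem:hnn}, in this order.

At a limit stage $\delta$ take the inverse limit of the frames and the union of the groups. By compactness, the projections send edges onto edges. Every clopen set comes from an earlier stage, so the projections are covers and the limit is connected. If $\delta<\lambda$, lifting dense sets from the at most $\kappa$ earlier stages gives a dense set of size at most $\kappa$. Thus we have a system at every stage below $\lambda$.

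Let $B_\alpha$ be the algebra of $S_\alpha$, and let $B=B_\lambda=\bigcup_{\alpha<\lambda}B_\alpha$. By Lemma~\ref{lem:interp}, $B$ has interpolation, and the case $a=0$ of that lemma gives (Ext). So $B$ is a strong RCC model containing $A$. By Lemma~\ref{lem:hnn}, $G_\lambda$ is transitive on its regions.

We show that $B$ is complete. Let $\mathcal F\subseteq B$, and regard its members as subsets of $S_\lambda$. Choose ordinals $\alpha_0<\alpha_1<\cdots<\lambda$ and dense sets $Y_n\subseteq S_{\alpha_n}$ of size at most $\kappa$ with the following property:
\begin{quote}
each point of $Y_n$ that lies in the image of a member of $\mathcal F$ lies in the image of a member of $\mathcal F\cap B_{\alpha_{n+1}}$.
\end{quote}
This is possible because $\lambda$ is regular. Let $\delta=\sup\alpha_n<\lambda$. The set $\mathcal F\cap B_\delta$ acquires a supremum $c$ in the completion taken just after stage $\delta$. By Lemma~\ref{lem:cover}(1), $c$ is also its supremum in $B$.

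Suppose $f-c\ne0$ for some $f\in\mathcal F$. The image of $f-c$ in $S_\delta$ contains a nonempty clopen set $b$, and $b$ is disjoint from every member of $\mathcal F\cap B_\delta$. Choose $n$ with $b\in B_{\alpha_n}$. As a subset of $S_{\alpha_n}$, the set $b$ lies in the image of $f$ and contains a point of $Y_n$. Hence $b$ meets a member of $\mathcal F\cap B_{\alpha_{n+1}}$, a contradiction. Therefore $c=\sup\mathcal F$.

De Vries duality now gives $X$ and the homeomorphisms. Every relation in the CRA is invariant under automorphisms, so a nonempty one contained in the identity is the whole identity.
\end{proof}

\begin{coro}\label{cor:two}
In this model, every $\cL$-formula that uses only two variables is equivalent to a quantifier-free formula. Such formulas therefore define only finitely many binary relations.
\end{coro}
\begin{proof}
A subformula that begins with a quantifier has at most one free variable. It defines a union of the orbits $\{0\}$, $\{1\}$ and $U$, and each of these has a quantifier-free definition.
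\end{proof}

\section{Relations between two regions}

In this section $A$ is an arbitrary RCC model. We shall code nested finite sets by walks, and walks by pairs of regions. The model may have no connected regions, so we begin with a substitute for paths.

\subsection{Layers and crossings}

Let $N\ge2$. By (Ext) there are regions $b_1\ll b_2\ll\cdots\ll b_{N-1}$. Put $b_0=0$, $b_N=1$ and $l_i=b_i-b_{i-1}$. By (Con) the \emph{layers} $l_1,\dots,l_N$ are nonzero. They partition $1$, and $l_i\DC l_j$ whenever $|i-j|\ge2$. For a nonempty interval $I$ of indices, put $l_I=\sum_{i\in I}l_i$.

\begin{defi}\rm
An element $u$ \emph{crosses} $I=[i,j]$ if there is no decomposition $u\cdot l_I=v+w$ with $v\DC w$, $v\cdot l_j=0$ and $w\cdot l_i=0$.
\end{defi}

\begin{lemma}\label{lem:cross}
{\rm(1)} Whether $u$ crosses $I$ depends only on $u\cdot l_I$. If it does, then so does every larger element, and $u$ crosses every subinterval of $I$. In particular, $u\cdot l_i\neq0$ for all $i\in I$.

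{\rm(2)} The element $l_I$ crosses $I$.

{\rm(3)} If a finite sum of pairwise disconnected elements crosses $I$, then one of the summands does.

{\rm(4)} Every $u$ is a finite sum of pairwise disconnected elements $u_k$, each of which crosses an interval $I_k$ with $u_k\le l_{I_k}$.
\end{lemma}
\begin{proof}
(1) A decomposition for a larger element restricts to one for $u$. If $(v,w)$ is a decomposition for $[i+1,j]$, then $(v+u\cdot l_i,\,w)$ is one for $[i,j]$. The other end is symmetric. Crossing $\{i\}$ means $u\cdot l_i\ne0$.

(2) This is clear if $i=j$. Otherwise a decomposition gives complementary disconnected regions $v+\sum_{k<i}l_k$ and $w+\sum_{k>j}l_k$, contrary to (Con).

(3) Decompositions of the summands can be added together.

(4) For $u\ne0$, use induction on the length of the least $I$ with $u\le l_I$. If $u$ does not cross $I$, both parts of a decomposition lie in shorter intervals.
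\end{proof}

\subsection{Walks and their widths}

A \emph{walk} is a nonempty finite sequence of \emph{steps} between consecutive integer \emph{levels}, each step starting where the previous one ends. A step is either \emph{plain} or carries one \emph{flag}, $1$ or $2$.

We realize a walk in $A$ by assigning heights $h(i)$ to a suitable number of layers. A step from level $g$ to level $g+1$ occupies eight consecutive layers, with heights
\[3g,\quad 3g+1,\ 3g+1,\ 3g+1,\quad 3g+2,\ 3g+2,\ 3g+2,\quad 3g+3.\]
A descending step uses the reverse order. Between two consecutive steps we insert one further layer, a \emph{joint}, with the same height as its two neighbours. Heights of consecutive layers differ by at most one.

For $k=0,1,2$, let $c_k$ be the sum of the layers with height congruent to $k$ modulo $3$. For $k=1,2$, let $m_k$ be the sum, over all steps with flag $k$, of the middle one of the three layers of height $3g+k$. Then $m_k\ll c_k$, and $l_i\ll c_0$ for every joint $l_i$.

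A \emph{run} is a nonempty sequence of consecutive steps. We identify it with the interval formed by their layers and the joints between them. Its \emph{rise} is the absolute difference between its first and last levels. The \emph{width} $\wid(u)$ is the greatest rise of a run crossed by $u$, or $0$ if there is none. For $d\ge1$ we have
\begin{equation}\label{eq:width}
\wid(u)<d\iff
\begin{array}{l}
\text{for every interval $I$ crossed by $u$, the set $h(I)$}\\
\text{contains at most $d$ multiples of $3$.}
\end{array}
\end{equation}
Indeed, the complete steps between two layers of distinct heights $3g$ and $3g'$ form a run of rise $|g-g'|$, and Lemma~\ref{lem:cross}(1) applies.

Call $u$ \emph{admissible} if $u'\ll c_0$. Its \emph{position} is the partition
\[p_0=c_0\cdot u,\quad p_1=c_1-m_1,\quad p_2=c_2-m_2,\quad p_3=u'+m_1+m_2.\]
These are the four Boolean cells of the pair $(p_0+p_1,\,p_0+p_2)$. Both members of the pair are regions, since $p_1$ and $p_2$ are nonzero.

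\subsection{Measuring width with three variables}

\emph{Move formulas} describe partitions $(p_0,p_1,p_2,p_3)$ of $1$, whose parts may be zero. They are built from quantifier-free $\cL$-formulas by Boolean connectives and by operators $\langle i\to j:\theta\rangle$, where $i\ne j$ and $\theta(z,p_0,\dots,p_3)$ is quantifier-free. The formula $\langle i\to j:\theta\rangle\psi$ says that some $z\le p_i$ satisfies $\theta$, and that $\psi$ holds after $z$ is transferred from $p_i$ to $p_j$. The \emph{rank} of a move formula is the nesting depth of its operators.

\begin{lemma}\label{lem:three}
A move formula of rank $n$, applied to the cells of a pair $(x,y)$, is equivalent to an $\cL$-formula with three variables and quantifier depth at most $2n$. Its size grows by at most a constant factor.
\end{lemma}
\begin{proof}
We argue by induction, for all choices of two of the three variables and all numberings of the four cells. Consider $\langle i\to j:\theta\rangle\psi$.

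If cells $i$ and $j$ differ in both coordinates, use one quantifier to give the spare variable the value $x\triangle y$, and continue with the pair $(x,x\triangle y)$. This pair has the same cells, and cells $i$ and $j$ now differ in one coordinate.

So suppose they differ only in $x$. Transferring $z$ replaces $x$ by $x^*=x\triangle z$ and leaves $y$ unchanged. Quantify $x^*$ using the spare variable. The conditions on $z=x\triangle x^*$ are quantifier-free in $x,y,x^*$. Apply the induction hypothesis to $\psi$ and the pair $(x^*,y)$.
\end{proof}

\begin{lemma}\label{lem:width}
Let $K\subseteq\{1,2\}$, $m_K=\sum_{k\in K}m_k$ and $d\ge1$. There is a move formula of rank at most $3d+3$ and size $O(d)$ that holds in the position of an admissible $u$ iff $\wid(u-m_K)<d$. It does not depend on the model or the walk.
\end{lemma}
\begin{proof}
\emph{Removing flags.} For each $k\in\{1,2\}\setminus K$, first make the move
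\[\langle3\to k:\ z\ll z+p_k\ \text{ and }\ (p_3-z)\DC p_k\rangle.\]
The element $m_k$ satisfies this condition, and it is the only solution. For if $z$ and $z^*$ are solutions, then $z-z^*$ is disconnected from each of $(z+p_k)'$, $p_k$ and $z^*$. These cover its complement. As $p_k\ne0$, (Con) gives $z-z^*=0$, and by symmetry $z=z^*$. After these moves, $p_k=v\cdot c_k$ for $k=0,1,2$, where $v=u-m_K$.

\emph{Raising heights.} Now read the indices $0,1,2$ modulo $3$, and call them colours. For $j=1,\dots,3d+1$ in turn, make the move
\[\langle j\to j+1:\ z\DC\bigl((p_j-z)+p_{j-1}\bigr)\rangle.\]
At the end, require $p_0=p_1=0$. We claim that this can be done iff $\wid(v)<d$.

Suppose $\wid(v)<d$. Decompose $v$ as in Lemma~\ref{lem:cross}(4). By (\ref{eq:width}), the heights on each summand can be shifted by a multiple of $3$ into $[1,3d+2]$. Let $e_j$ be the part of $v$ with shifted height $j$. Then $e_j$ has colour $j$, and $e_j\DC e_{j'}$ when $|j-j'|\ge2$. At move $j$ choose $z=e_1+\cdots+e_j$. All moves are legal, and at the end $v$ has colour $2$.

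Conversely, suppose the moves can be made. Divide $v$ into finitely many nonzero pieces, each lying in one layer and each contained in or disjoint from every chosen $z$. Give a piece the height of its layer, and add one whenever the piece is moved. Its height is always congruent to its current colour.

The heights of two pieces in contact always differ by at most one. Indeed, if move $j$ affects just one of them, then the other has colour $j+1$ and so was one higher before the move. At the end all heights are congruent to $2$, so pieces in contact have equal heights.

Let $v$ cross $I$. By Lemma~\ref{lem:cross}(3), the pieces of some one final height $n$ have a sum that crosses $I$. This sum meets every layer of $I$, so $h(I)\subseteq[n-3d-1,n]$. As $n\equiv2\pmod3$, this interval contains exactly $d$ multiples of $3$. Now (\ref{eq:width}) gives $\wid(v)<d$.
\end{proof}

We need one more operator,
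\[\Diamond=\langle0\to3:\ z\DC(p_1+p_2)\rangle.\]
Since $c_0\DC(m_1+m_2)$, its condition says that $z\ll c_0$. Thus $\Diamond\psi$ holds in the position of $u$ iff $\psi$ holds in the position of some admissible $v\le u$. From now on we identify an admissible element with its position.

\subsection{Nested blocks}

A \emph{hierarchy} is a sequence $D_1,\dots,D_n$ in which $D_1=\{1,2,3,4\}$ and each $D_{r+1}$ is a nonempty antichain of nonempty subsets of $D_r$. To each $t\in D_r$ we assign a walk $W(t)$ from level $-r$ to level $r+5$. A bar denotes reversal.
\begin{itemize}
\item For $t\in D_1$, the walk has seven ascending steps: a plain step, then $t$ steps with flag $1$, then $5-t$ steps with flag $2$, then a plain step.
\item For $t=\{s_1,\dots,s_k\}\in D_{r+1}$, the walk is
\[W(s_1)\,\overline{W(s_1)}\cdots W(s_k)\,\overline{W(s_k)}\;W(s_1),\]
preceded and followed by a plain ascending step.
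\end{itemize}

Fix $t_0\in D_n$ and realize $W(t_0)$ in $A$. For $r\le n$ and $t\in D_r$, the copies of $W(t)$ and $\overline{W(t)}$ used in its construction are the \emph{$r$-blocks of type $t$}. Three facts follow by induction.
\begin{itemize}
\item[(B1)] A step is flagged iff it lies between levels $0$ and $5$.
\item[(B2)] An $r$-block stays strictly between levels $-r$ and $r+5$, except at its two ends. Every step between these levels belongs to exactly one $r$-block.
\item[(B3)] The types of the $r$-blocks inside an $(r+1)$-block of type $t$ are exactly the members of $t$.
\end{itemize}

Let $T_r(u)$ be the set of types of the $r$-blocks that $u$ crosses. For a block $I$, let $u_I$ be $u$ with all joints outside $I$ removed. Let $F_r$ be the move formula, of rank at most $6r+18$, which says
\[\wid(u)\ge2r+5\qquad\text{and}\qquad\wid(u-m_1-m_2)\le r.\]

\begin{lemma}\label{lem:block}
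Let $u$ be admissible and $1\le r\le n$.

{\rm(1)} If $u$ satisfies $F_r$, then $u$ crosses an $r$-block.

{\rm(2)} If $u$ crosses an $r$-block $I$ of type $t$, then $u_I$ is admissible, satisfies $F_r$, and has $T_r(u_I)=\{t\}$. If $r\ge2$, then $T_{r-1}(u_I)=t$.
\end{lemma}
\begin{proof}
(1) The element $u$ crosses a run whose end levels are $g$ and $g+2r+5$, for some $g$. Suppose $g<-r$. Follow the run from its lower end until it first reaches level $g+r+1\le0$. By (B1) this subrun is plain, so $u-m_1-m_2$ crosses it. Its rise is $r+1$, contrary to $F_r$. The same argument from the upper end excludes $g>-r$. Hence $g=-r$. By (B2), a shortest subrun joining levels $-r$ and $r+5$ is an $r$-block.

(2) By Lemma~\ref{lem:cross}(1), the runs crossed by $u_I$ are the subruns of $I$ and possibly some single steps outside $I$. A plain subrun of $I$ stays within $[-r,0]$ or within $[5,r+5]$. So $F_r$ holds. The statements about types follow from (B2) and (B3).
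\end{proof}

Define move formulas $Q_t$ by
\begin{align*}
Q_t&=\Diamond\bigl(F_1\ \wedge\ \wid(u-m_2)\le t+1\ \wedge\ \wid(u-m_1)\le6-t\bigr)&&(t\in D_1),\\
Q_t&=\Diamond\Bigl(F_{r+1}\ \wedge\bigwedge_{s\in D_r\setminus t}\neg Q_s\Bigr)&&(t\in D_{r+1}).
\end{align*}
Here the width conditions are the formulas of Lemma~\ref{lem:width}, evaluated after the move. By induction, $Q_t$ has rank at most $6r+19$ for $t\in D_r$.

\begin{lemma}\label{lem:type}
For $t\in D_r$, an admissible $u$ satisfies $Q_t$ iff $t\in T_r(u)$.
\end{lemma}
\begin{proof}
Suppose $u$ crosses an $r$-block $I$ of type $t$. We check that $u_I$ is a witness for $\Diamond$. It satisfies $F_r$ by Lemma~\ref{lem:block}(2). If $r=1$, the two widths in $Q_t$ are exactly $t+1$ and $6-t$. If $r\ge2$, use $T_{r-1}(u_I)=t$ and the induction hypothesis.

Conversely, let $v\le u$ be a witness. By Lemma~\ref{lem:block}(1), $v$ crosses an $r$-block, say of type $t^*$. If $r=1$, then
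\[t^*+1\le\wid(v-m_2)\le t+1,\qquad 6-t^*\le\wid(v-m_1)\le6-t,\]
so $t^*=t$. If $r\ge2$, then (B3) and the induction hypothesis give $t^*\subseteq T_{r-1}(v)\subseteq t$. Since $D_r$ is an antichain, again $t^*=t$. Thus $t\in T_r(v)\subseteq T_r(u)$.
\end{proof}

In the \emph{middle hierarchy}, $D_{r+1}$ consists of all subsets of $D_r$ of size $\lfloor|D_r|/2\rfloor$. The first sizes are $4$, $6$, $20$ and $184756$. For $d\ge10$ we have $\binom d{\lfloor d/2\rfloor}\ge2^d/(d+1)\ge2^{d/2+1}$. Hence $|D_r|\ge2\,\tow(r)$ for $r\ge4$, and $|D_r|\ge\tow(r)$ for all $r\geq1$.

\begin{thm}\label{thm:main2}
For every $n\ge1$ there are at least $\tow(n)$ formulas $\varphi(x,y)$ of $\cL$, with three variables and quantifier depth at most $12n+38$, that define pairwise disjoint nonempty relations on the regions of every RCC model.
\end{thm}
\begin{proof}
Use the middle hierarchy. For $t\in D_n$, let $\varphi_t$ be the translation, by Lemma~\ref{lem:three}, of
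\[Q_t\wedge\bigwedge_{s\in D_n\setminus\{t\}}\neg Q_s.\]
These formulas are mutually exclusive and have the stated depth. Given a model and $t\in D_n$, realize $W(t)$. The element $1$ is admissible, and $T_n(1)=\{t\}$ by Lemma~\ref{lem:cross}. By Lemma~\ref{lem:type}, the pair of regions that codes its position satisfies $\varphi_t$.
\end{proof}

\begin{remark}\rm
By Corollary~\ref{cor:two}, three variables cannot be reduced to two. The height of the tower is also correct up to a constant factor. Let $N_q$ be the number of types of triples for three-variable formulas of depth $q$. A type of depth $q+1$ is determined by a quantifier-free type and three sets of types of depth $q$. Hence $N_{q+1}\le N_0\,2^{3N_q}$, and $N_q\le\tow(q+O(1))$.
\end{remark}

\section{The complexity of RCC models}

The class \Tower{} consists of the problems decidable in time $\tow(e(n))$ for some elementary function $e$. Hardness refers to elementary many-one reductions, and a \Tower-hard problem is not decidable in elementary time \cite{Sch}. In this section the number of variables is unrestricted.

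\subsection{A lower bound for every model}

Treat $c_0,c_1,c_2,m_1,m_2$ as parameters. Then $F_r(u)$, and $Q_s(u)$ for $s\in D_1$, become $\cL$-formulas that do not depend on the hierarchy. In the formulas below, quantifiers range over admissible elements. Define
\begin{align*}
u\sqsubseteq_1v&:\quad\bigwedge_{s\in D_1}\bigl(Q_s(u)\to Q_s(v)\bigr),\\
u\sqsubseteq_{r+1}v&:\quad\forall u_1\le u\,\Bigl(F_{r+1}(u_1)\to\exists v_1\le v\,\bigl(F_{r+1}(v_1)\wedge v_1\sqsubseteq_ru_1\bigr)\Bigr).
\end{align*}
The size of $\sqsubseteq_r$ is polynomial in $r$.

\begin{lemma}\label{lem:incl}
In the setting of Section 4.4, admissible elements satisfy $u\sqsubseteq_rv$ iff $T_r(u)\subseteq T_r(v)$.
\end{lemma}
\begin{proof}
The case $r=1$ is Lemma~\ref{lem:type}. For the induction step we use Lemma~\ref{lem:block}.

Suppose $T_{r+1}(u)\subseteq T_{r+1}(v)$, and let $u_1\le u$ satisfy $F_{r+1}$. Then $u_1$ crosses an $(r+1)$-block of some type $t$, so $t\subseteq T_r(u_1)$. The element $v$ crosses a block $J$ of the same type, and $v_1=v_J$ is a witness.

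Conversely, suppose $u\sqsubseteq_{r+1}v$, and let $u$ cross an $(r+1)$-block $I$ of type $t$. Take $u_1=u_I$. The resulting $v_1$ crosses an $(r+1)$-block of some type $t^*\subseteq T_r(v_1)\subseteq t$. Hence $t=t^*\in T_{r+1}(v)$.
\end{proof}

\begin{lemma}\label{lem:interpret}
Let $n\ge1$, and let $\varphi$ be a sentence without equality whose only non-logical symbols are binary relations. In time polynomial in $n+|\varphi|$ one can construct an $\cL$-sentence $\varphi^*$ such that

{\rm(1)} if $\varphi$ has a model of size at most $\tow(n-1)$, then $\varphi^*$ is true in every RCC model;

{\rm(2)} if $\varphi$ has no model, then $\varphi^*$ is false in every RCC model.
\end{lemma}
\begin{proof}
Define
\begin{align*}
\mathrm{Pt}(u)&:\ F_n(u)\wedge\forall v\le u\,\bigl(F_n(v)\to u\sqsubseteq_nv\bigr),\\
\mathrm{Ed}(e,u,v)&:\ \exists w\le e\,\Bigl(F_{n+1}(w)\wedge\forall z\le w\,\bigl(\mathrm{Pt}(z)\to(z\sqsubseteq_nu\vee z\sqsubseteq_nv)\bigr)\Bigr).
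\end{align*}
Take further parameters $e$, $e_0$, and $e_R$ for each relation symbol $R$. Interpret the domain as the set of admissible $u$ with $\mathrm{Pt}(u)\wedge u\sqsubseteq_ne$. Interpret $R(u,v)$ as
\[\exists w\,\bigl(\mathrm{Pt}(w)\wedge\mathrm{Ed}(e_0,v,w)\wedge\mathrm{Ed}(e_R,u,w)\bigr).\]
Let $\varphi^*$ say that, for some values of all the parameters, the domain is nonempty and the interpreted structure satisfies $\varphi$. Then (2) is immediate.

For (1), take the middle hierarchy up to $D_n$. Let $D_{n+1}$ consist of all two-element subsets of $D_n$, and put $D_{n+2}=\{D_{n+1}\}$. Realize the walk of the unique member of $D_{n+2}$. Every member of $D_n$ and of $D_{n+1}$ is then the type of a block.

Lemmas~\ref{lem:block} and \ref{lem:incl} give the meaning of the two formulas. If $\mathrm{Pt}(u)$ holds, then $T_n(u)$ is a singleton $\{a\}$, and we say that $u$ \emph{represents} $a$. Whenever an admissible $w$ crosses an $n$-block $I$, the element $w_I$ satisfies $\mathrm{Pt}$ and represents the type of $I$. It follows that if $u,v$ represent $a,b$, then
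\[\mathrm{Ed}(f,u,v)\iff\{a,b\}\in T_{n+1}(f)\]
for every admissible $f$. For the forward direction, the witness crosses an $(n+1)$-block whose type has two elements and is contained in $\{a,b\}$. For the converse, take $w=f_I$ for a crossed block $I$ of type $\{a,b\}$.

For $r\in\{n,n+1\}$, every $Y\subseteq D_r$ equals $T_r(f)$ for an admissible $f$. To obtain $f$, remove from $1$ all joints that do not lie inside an $r$-block with type in $Y$.

Since $|D_n|\ge2\,\tow(n-1)$, we may assume that the given model of $\varphi$ has domain $V\subseteq D_n$, and that there is an injection $b\mapsto b^*$ of $V$ into $D_n\setminus V$. Choose the parameters so that
\begin{gather*}
T_n(e)=V,\qquad T_{n+1}(e_0)=\{\{b,b^*\}:b\in V\},\\
T_{n+1}(e_R)=\{\{a,b^*\}:R(a,b)\}.
\end{gather*}
Representation maps the interpreted structure onto the given model, and it preserves and reflects every relation. As $\varphi$ does not use equality, the interpreted structure satisfies $\varphi$.
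\end{proof}

\begin{thm}\label{thm:main3}
The first-order theory of any nonempty class of RCC models is \Tower-hard. In particular, no RCC model has a theory that is decidable in elementary time.
\end{thm}
\begin{proof}
Fix a problem in \Tower{} and a deterministic machine that decides it in time $\tow(e(|x|))$, where $e$ is elementary and $e(k)\ge k$. The usual tableau construction (see \cite{CH}) produces from an input $x$ a sentence $\varphi_x$, with binary relation symbols only, that describes an accepting computation. If the machine accepts, $\varphi_x$ has a model of size at most $\tow(e(|x|)+c)$ for a constant $c$. If it rejects, $\varphi_x$ has no model. Replace equality by a further binary symbol and add the congruence axioms.

Apply Lemma~\ref{lem:interpret} with $n=e(|x|)+c+1$. This is an elementary reduction, and $\varphi_x^*$ belongs to the given theory iff the machine accepts $x$.
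\end{proof}

\subsection{The least RCC model attains the bound}

We recall $\mathfrak B_\omega$ from \cite[Section 3.1]{LLY}. For a binary string $s$, let $x_s$ be the corresponding half-open dyadic subinterval of $[0,1)$. The elements of $\mathfrak B_\omega$ are the finite unions of these intervals. Two elements are in contact if they overlap, or if one contains $x_{s01^k}$ and the other contains $x_{s11^k}$ for some $s$ and some $k\ge0$.

\begin{thm}\label{thm:upper}
The first-order theory of $\mathfrak B_\omega$ is \Tower-complete.
\end{thm}
\begin{proof}
Hardness is Theorem~\ref{thm:main3}. For the upper bound, represent an element $a$ by a finite set $Y$ of strings with $a=\bigcup_{t\in Y}x_t$. Then $x_s\subseteq a$ iff every extension of $s$ is comparable, in the prefix order, with a member of $Y$. This condition is expressible in the weak monadic second-order logic of two successors. Hence so are equality and the Boolean operations.

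In the definition of contact the two exponents may be chosen independently, since both intervals shrink as $k$ grows. So contact is expressible too. The automata procedure for this logic \cite{TW} takes time bounded by a tower whose height is polynomial in the length of the sentence.
\end{proof}

\section{Summary and outlook}

The RCC axioms force no distinction between single regions, even in a standard model over a compact Hausdorff space. The non-integrality theorem of \cite{LLY} therefore cannot be extended to all standard models. The axioms do force distinctions between pairs of regions. With contact, the Boolean operations and three variables, their number grows in every model as a tower of height linear in the quantifier depth. The least possible complexity of the theory of an RCC model is \Tower, and it is reached by $\mathfrak B_\omega$.

Two questions remain. The space of Theorem~\ref{thm:main1} comes from an inverse system of uncountable length, and we do not know whether a metrizable space can have an integral CRA. Also, the moves of Section 4 impose Boolean conditions on three regions at once. We do not know whether tower growth holds in every model for relations built from contact by the operations of relation algebra alone.

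\end{document}
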